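# Cubic Rankers Approximate the Neyman–Pearson Detector at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*—Linear rankers have been motivated as high signal-to-noise ratio (SNR) approximations of the Neyman–Pearson detector. This paper asks what polynomial degree such an approximation requires, when accuracy is measured by the area under the ROC curve (AUC). For log-concave classes the answer is three, in every dimension $d\ge2$. Some cubic polynomial always attains the optimal ranking error up to a polylogarithmic factor, and minimizing the pairwise hinge loss over cubic features inherits this guarantee. Linear and quadratic rankers can lose a power of the optimal error, even for a signal in additive noise, and we find the exact powers. Linear rankers suffice for symmetric noise. The pairwise squared loss fails at every degree.

*Index Terms*—Area under curve, Neyman–Pearson detector, log-concave distributions, polynomial features, error exponents.

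## I. INTRODUCTION

Among all scoring functions, the likelihood ratio of the Neyman–Pearson (NP) detector has the largest AUC. Scalable learning methods use much simpler scores. The mini-batch algorithm MBA of Gultekin, Saha, Ratnaparkhi and Paisley [1], for example, fits a linear ranker from two moments of the pairwise differences. Its authors interpret this ranker as a high-SNR approximation of the NP detector, support the interpretation with simulations, and suggest polynomial features for harder data.

This raises a precise question. Let $R^*$ be one minus the AUC of the NP detector, and let $R_k$ be the same quantity for the best polynomial of degree at most $k$. *For which $k$ does $R_k$ vanish as fast as $R^*$ when the classes become easy to distinguish?* Some shape constraint is needed, since classes supported on many interleaved intervals defeat any fixed degree. We assume only log-concavity. Gaussian classes need degree two. Other log-concave classes can have very complicated likelihood ratios, so it is not clear that any fixed degree is enough.

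We show that degree three is always enough, and that degree two is not. For a family of problems in $\mathbb R^d$, let $\theta_k$ be the supremum of all $\theta$ such that $R_k\le C(R^*)^\theta$ throughout the family, for some constant $C$. Thus $\theta_k=1$ means that degree $k$ retains the full error exponent. We determine every entry of Table I.

**TABLE I.** The exponents $\theta_k$ in dimension $d$.

| Classes | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Signal in symmetric log-concave noise | $1$ | $1$ | $1$ |
| Signal in log-concave noise | $\frac{d+1}{2d}$ | $\frac{3d+1}{4d}$ | $1$ |
| Any two log-concave classes | $0$ | $\frac{2d+2}{3d+1}$ | $1$ |

Restricted detectors have a long history. Linear-quadratic systems are optimized for deflection in [2], and [3] optimizes error exponents within classes of correlation and energy detectors. In [4], convex duality yields affine and quadratic detectors, with near-optimality in special models such as Gaussian observations. For estimation rather than detection, [5] proves that linear methods are nearly optimal under log-concave errors. AUC consistency of surrogate losses over unrestricted scores is studied in [6]. Our result for symmetric noise is close in spirit to the comparison of caps with Macbeath regions in [7]. We know of no earlier result showing that a fixed degree competes with the NP detector for all log-concave classes.

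Section II gives the background and Section III constructs the cubic ranker. Section IV proves the upper bounds. Section V gives matching examples and treats the squared loss. Section VI concludes.

## II. BACKGROUND

### A. Detection Framework

Let $X\sim p$ be a positive instance and $Y\sim q$ an independent negative instance. Both densities are log-concave on $\mathbb R^d$ and are taken upper semicontinuous. A *signal in noise* is the case $p(x)=q(x-\mu)$. The noise is *symmetric* if $q$ has a center of symmetry. The error of a ranker $s$ is

$$R(s)=1-\mathrm{AUC}(s)=P[s(X)<s(Y)]+\tfrac12P[s(X)=s(Y)].$$

The likelihood ratio minimizes it, with value

$$R^*=\frac12\iint\min\{p(x)q(y),\,p(y)q(x)\}\,dx\,dy. \tag{1}$$

Let $\rho=\int\sqrt{pq}$ be the Bhattacharyya coefficient. If $\rho=0$, a hyperplane separates the supports and $R_1=R^*=0$. We therefore assume $\rho>0$, and put

$$\lambda=2^d/\rho,\qquad T=5\log\lambda+2>5 .$$

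We write $a\lesssim b$ if $a\le CT^Cb$, where $C$ depends only on $d$. Relations between the AUC and $\rho$ are classical [8], [9]. We need the following form.

**Lemma 1:** $\rho^2/(66T)\le R^*\le\rho^2/2$.

**Proof:** Let $\ell,\ell'$ be the values of $\frac12\log(p/q)$ at two independent points with density $\sqrt{pq}/\rho$. By Eq. (1), $2R^*=\rho^2\,\mathbb E e^{-|\ell-\ell'|}$, which gives the upper bound.

Since $\mathbb Ee^{\pm\ell}\le1/\rho$, we have $P[|\ell|\le T]\ge1/2$. Cut $[-T,T]$ into at most $3T$ intervals of length at most one. By Cauchy–Schwarz, $\ell$ and $\ell'$ fall in the same interval with probability at least $1/(12T)$. Hence $R^*\ge\rho^2/(24eT)$. ∎

In particular $T=O(d+\log(1/R^*))$, and a bound $R_k\lesssim\rho^{2\theta}$ implies $\theta_k\ge\theta$.

### B. Learning Framework

A polynomial of degree at most $k$ is a linear ranker on monomial features, and $R_k$ is the infimum of $R(s)$ over these polynomials. In practice one minimizes a convex surrogate, such as

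$$R_{\rm hinge}(s)=\mathbb E\,(1-s(X)+s(Y))_+\quad\text{or}\quad R_{\rm sq}(s)=\mathbb E\,(1-s(X)+s(Y))^2 .$$

Both dominate $R(s)$. The second is the population objective of MBA without regularization. The quantities $R^*$, $R_k$ and $\rho$ are unchanged by invertible affine changes of coordinates.

### C. Tools from Convexity

Let $B$ be the Euclidean unit ball. We use three standard results [10], [11].

- *John's theorem.* A convex body has a unique inscribed ellipsoid of maximal volume. Dilating it by $d$ about its center covers the body. For symmetric bodies the factor $\sqrt d$ suffices.
- *Rogers–Shephard inequality.* A convex body $K$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.
- *Sandwich theorem.* If a convex function dominates a concave function, and both are finite on a common nonempty open set, then an affine function lies between them.

Also, if $x_0$ is a mode of $p$, then $p(x_0+\delta(x-x_0))\ge\|p\|_\infty^{1-\delta}p(x)^\delta$. Integration gives

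$$\int p^\delta\le\delta^{-d}\|p\|_\infty^{\delta-1},\qquad0<\delta\le1. \tag{2}$$

## III. THE CUBIC RANKER

We do not try to approximate the likelihood ratio. Instead we cover the two densities by simple envelopes that overlap only a constant factor more than the densities do. Define

$$\kappa_0=\max\sqrt{pq},\qquad\kappa=e^{1/4}\kappa_0,\qquad\Omega=\{pq\ge\kappa_0^2/e\}.$$

The set $\Omega$ is a convex body. We choose coordinates in which its John ellipsoid is $\varepsilon B$, where $\varepsilon=1/(2\sqrt2\,d^2)$. Densities and volumes refer to these coordinates.

**Lemma 2:** There are affine maps $z:\mathbb R^d\to\mathbb R$ and $\alpha,\beta:\mathbb R^d\to\mathbb R^d$ such that

$$p\le\kappa e^{z-|\alpha|},\qquad q\le\kappa e^{-z-|\beta|},\qquad\alpha(x)+\beta(x)=x. \tag{3}$$

Moreover, $\kappa\operatorname{vol}B\le3(3d^2)^d\rho$.

**Proof:** Write $p=e^{-U}$ and $q=e^{-V}$. The convex function $W=U+V+2\log\kappa_0$ is nonnegative, vanishes at some $x_0\in d\varepsilon B$, and exceeds one outside $d\varepsilon B$. Convexity along rays from $x_0$ gives $W(x)\ge|x-x_0|/(2d\varepsilon)$ outside this ball. Thus $W(x)\ge|x|/(2d\varepsilon)-1/2$ everywhere, or

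$$U(x)+V(x)\ge-2\log\kappa+|x|/(2d\varepsilon).$$

Let $\xi_1,\dots,\xi_{2d}$ be the vectors $\pm e_i/(2d\varepsilon)$. The sandwich theorem provides affine functions $f_j\le U$ and $g_j\le V$ with

$$f_j(x)+g_j(x)=-2\log\kappa+\xi_j^\top x .$$

Their averages over $j$ satisfy $\bar f+\bar g=-2\log\kappa$. Define $z$ by $\bar f=-\log\kappa-z$, so that $\bar g=-\log\kappa+z$. Define affine maps into $\mathbb R^{2d}$ by

$$\tilde\alpha_j=(f_j-\bar f)/(2d),\qquad\tilde\beta_j=(g_j-\bar g)/(2d).$$

If $v\in\mathbb R^n$ has zero sum and largest entry $m$, then $|v|^2\le\sum_j(m-v_j)^2\le(nm)^2$. Consequently $U\ge\max_jf_j\ge\bar f+|\tilde\alpha|$, and likewise $V\ge\bar g+|\tilde\beta|$.

By the choice of $\varepsilon$, we have $\tilde\alpha(x)+\tilde\beta(x)=Ex$ for a matrix with $E^\top E=I$. The maps $\alpha=E^\top\tilde\alpha$ and $\beta=E^\top\tilde\beta$ satisfy Eq. (3). Finally, integrating $\sqrt{pq}$ over $\varepsilon B\subset\Omega$ gives $\rho\ge e^{-3/4}\kappa\,\varepsilon^d\operatorname{vol}B$. ∎

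The log-likelihood ratio of the envelopes is $2z+|\beta|-|\alpha|$. Squaring the norms produces a polynomial, but the squares can then overwhelm $z$ far from the overlap. Cubing $z$ prevents this. Our ranker is

$$s_3=z^3+|\beta|^2-|\alpha|^2 . \tag{4}$$

It is a quadratic plus the cube of a single affine function.

## IV. THEORETICAL ANALYSIS

We first discard the tails. Define the typical sets

$$K=\{p\ge\kappa e^{-T}\},\qquad L=\{q\ge\kappa e^{-T}\}.$$

**Lemma 3:** The following statements hold.

(i) For $t\ge T$, $P[p(X)<\kappa e^{-t}]\le\rho^2e^{-(t-T)/2}$, and likewise for $q(Y)$.

(ii) $\Omega\subset K\cap L$. In particular, $K$ and $L$ are convex bodies containing the origin.

(iii) $\kappa^2\operatorname{vol}K\operatorname{vol}L\lesssim1$.

**Proof:** Put $g=(\|p\|_\infty\|q\|_\infty)^{1/2}$. Eq. (2) gives $\rho\le2^d(\|p\|_\infty/\|q\|_\infty)^{1/2}$, and the same with $p$ and $q$ exchanged. So $g/\|p\|_\infty\in[1/\lambda,\lambda]$. By Cauchy–Schwarz and Eq. (2), also $\rho\le\sqrt{\kappa_0}\int(pq)^{1/4}\le2^d\sqrt{\kappa_0/g}$. Since $\kappa_0\le g$, we obtain

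$$\lambda^{-3}\le\kappa_0/\|p\|_\infty\le\lambda,$$

and likewise for $q$.

The probability in (i) is at most $\sqrt{\kappa e^{-t}}\int\sqrt p\le e^{1/8}2^d\lambda^{1/2}e^{-t/2}$, which suffices by the definition of $T$. For (ii), on $\Omega$ we have $p\ge\kappa_0^2/(e\|q\|_\infty)\ge\kappa_0/(e\lambda^3)\ge\kappa e^{-T}$, and likewise for $q$. For (iii), Eq. (2) gives

$$\operatorname{vol}K\le(\kappa e^{-T})^{-1/T}\int p^{1/T}\le e^2T^d/\|p\|_\infty .$$

Multiply this by the corresponding bound for $L$, and use $\kappa_0\le g$. ∎

By Eq. (3),

$$|\alpha|\le T+z\ \text{ on }K,\qquad|\beta|\le T-z\ \text{ on }L. \tag{5}$$

At the origin this gives $|z(0)|\le T$ and $|\alpha(0)|=|\beta(0)|\le T$. Write $z(x)=z(0)+w^\top x$. For $(x,y)\in K\times L$ put

$$\Delta=z(x)-z(y),\qquad r=|\alpha(x)|+|\beta(y)|.$$

Then $p(x)q(y)\le\kappa^2e^{\Delta-r}$ and $r\le\Delta+2T$. Call the pair *critical* if $\Delta\le r/2+3$. Critical pairs satisfy

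$$p(x)q(y)\le e^3\kappa^2,\quad r\le6T,\quad-2T\le\Delta\le4T,\quad|z(x)|,|z(y)|\le5T. \tag{6}$$

Let $N(s)=\{(x,y)\in K\times L:s(x)\le s(y)\}$. If every pair in $N(s)$ is critical, then

$$R(s)\le2\rho^2+e^3\kappa^2\operatorname{vol}N(s), \tag{7}$$

$$\operatorname{vol}N(s)\lesssim\operatorname{vol}\{x-y:(x,y)\in N(s)\}. \tag{8}$$

Eq. (7) follows from Lemma 3(i) and Eq. (6). For Eq. (8), fix $x-y$. Then $\alpha(x)+\beta(y)$ equals $x$ plus a constant vector, so $x$ is confined to a ball of radius $6T$.

### A. Degree Three

**Theorem 4:** There is an absolute constant $C$ such that, for any two log-concave densities on $\mathbb R^d$ with $R^*>0$,

$$R_3\le R_{\rm hinge}(s_3)\le(Cd^4)^d\Big(d+\log\frac1{R^*}\Big)^{3d+4}R^*. \tag{9}$$

Consequently, any cubic ranker whose hinge risk is within $\eta$ of the infimum over cubics has error at most the right side plus $\eta$.

**Proof:** For a pair $(x,y)$ let $\tau=\max\{T,\log(\kappa/p(x)),\log(\kappa/q(y))\}$. Eq. (3) gives $|\alpha(x)|\le\tau+z(x)$ and $|\beta(y)|\le\tau-z(y)$.

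For every $t\ge-\tau$ we have $t^3-(t+\tau)^2\ge-2\tau^3$. Indeed, the left side is at least $-\tau^3-4\tau^2$ if $t\le\tau$, and at least $t^3-4t^2\ge0$ otherwise. Applying this to $t=z(x)$ and $t=-z(y)$ yields

$$s_3(x)-s_3(y)\ge|\beta(x)|^2+|\alpha(y)|^2-4\tau^3. \tag{10}$$

The hinge loss is therefore at most $5\tau^3$. By Lemma 3(i), $P[\tau>t]\le2\rho^2e^{-(t-T)/2}$ for $t\ge T$. So pairs outside $K\times L$ contribute $O(T^3\rho^2)$ to the risk.

Now let $(x,y)\in K\times L$ have nonzero loss. Then $\tau=T$ and $z(x)^3-z(y)^3\le1+r^2$. If $\Delta\ge0$, the left side is at least $\Delta^3/4$. Hence in all cases

$$\Delta^3\le4+4r^2\le(r/2+3)^3,$$

so the pair is critical. Eq. (10) also gives $|\beta(x)|^2+|\alpha(y)|^2\le5T^3$. Since $x=\alpha(x)+\beta(x)$ and $r\le6T$, we get $|x|\le6T^{3/2}$, and likewise for $y$. By Eq. (6), these pairs contribute at most

$$5T^3\cdot e^3(\kappa\operatorname{vol}B)^2(6T^{3/2})^{2d}.$$

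Lemma 2 now gives $R_{\rm hinge}(s_3)\le(Cd^4)^dT^{3d+3}\rho^2$, and Lemma 1 completes the proof. ∎

### B. Degrees One and Two

**Theorem 5:** The following bounds hold.

(i) For a signal in symmetric log-concave noise, $R_1\lesssim\rho^2$.

(ii) For a signal in log-concave noise, $R_1\lesssim\rho^{(d+1)/d}$ and $R_2\lesssim\rho^{(3d+1)/(2d)}$.

(iii) For any two log-concave classes, $R_2\lesssim\rho^{(4d+4)/(3d+1)}$.

**Proof:** We use $\kappa\lesssim\rho$ throughout. Pairs in $N(z)$ are critical, because they have $\Delta\le0$.

(i) The two densities are reflections of each other through a point. That point is a center of $\Omega$, and hence of its John ellipsoid. So it is the origin, and $L=-K$.

If $(x,y)\in N(z)$, then $z(x)\le z(y)\le T$. Eq. (5) gives $|\alpha(x)|\le2T$ and $|\beta(-x)|\le T-2z(0)+z(x)\le4T$. Therefore

$$|x|=|\alpha(x)+2\beta(0)-\beta(-x)|\le8T .$$

Likewise $|y|\le8T$, and Eq. (7) applies.

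(ii) Here $K$ and $L$ are translates, so $D=K-K=L-L$ contains both. Choose a positive definite $M$ with $D\subset MB\subset\sqrt d\,D$. Lemma 3(iii) and the Rogers–Shephard inequality give $\det M\lesssim1/\kappa$.

Put $h=|Mw|$. By Eq. (5), $|\alpha|\le2T+h$ on $K$ and $|\beta|\le2T+h$ on $L$. Every $v\in D$ is a difference of two points of $K$, and also of two points of $L$. Since $\alpha+\beta$ is the identity, $|v|\le4(2T+h)$. Thus $\|M\|\le4\sqrt d\,(2T+h)$.

We claim that for $\gamma\in\{1,\frac12\}$,

$$\operatorname{vol}\{v\in9\sqrt T\,M^\gamma B:|w^\top v|\le4T\}\lesssim1+(\det M)^{\gamma(d-1)/d}. \tag{11}$$

If $h\le T$, then $\|M\|\lesssim1$ and the claim is immediate. Otherwise $\|M\|\le12\sqrt d\,h$, so

$$|M^\gamma w|\ge h/\|M\|^{1-\gamma}\gtrsim\|M\|^\gamma\ge(\det M)^{\gamma/d}.$$

Substituting $v=M^\gamma b$ shows that the volume is $\lesssim(\det M)^\gamma/|M^\gamma w|$, which proves the claim.

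For pairs in $N(z)$, the difference $x-y$ belongs to the set in Eq. (11) with $\gamma=1$.

For degree two, take $s(x)=z(x)+\frac14(\beta(x)-\alpha(x))^\top M^{-1}x$, and write $Q(x)=x^\top M^{-1}x$. We have $\beta-\alpha=x-2\alpha=2\beta-x$, and $|M^{-1}x|\le1$ on $K\cup L$. Hence

$$s\ge z+Q/4-|\alpha|/2\ \text{ on }K,\qquad s\le z-Q/4+|\beta|/2\ \text{ on }L.$$

Pairs in $N(s)$ thus satisfy $\Delta+(Q(x)+Q(y))/4\le r/2$. They are critical, and $Q(x)+Q(y)\le20T$. So $x-y$ belongs to the set in Eq. (11) with $\gamma=\frac12$.

In both cases, Eqs. (7), (8) and (11) give an error $\lesssim\rho^2+\kappa^{2-\gamma(d-1)/d}$, as required.

(iii) Put $H_K=T+\max_K|z|$ and $H_L=T+\max_L|z|$. Exchanging the classes if necessary, assume $H:=H_L\le H_K$. We use three quadratic rankers.

*First ranker.* Suppose $|w|\le1/(6T)$, and take $s=|\beta|^2-|\alpha|^2$. On $K$ we have $|\alpha(x)|\le2T+|x|/4$, so

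$$s(x)=|x|^2-2\alpha(x)^\top x\ge|x|^2/2-4T|x|.$$

Similarly $s(y)\le-|y|^2/2+4T|y|$ on $L$. Pairs in $N(s)$ then have $|x|+|y|\le16T$, and hence $\Delta\le3$. Eq. (7) gives $R(s)\lesssim\rho^2$. From now on assume $|w|>1/(6T)$.

*Second ranker.* Take $s=(z+H)^2+\frac12(|\beta|^2-|\alpha|^2)$. For $(x,y)\in K\times L$, the number $\sigma=z(x)+z(y)+2H$ satisfies $\sigma\ge\Delta+2T\ge r$. Pairs in $N(s)$ satisfy

$$2\Delta\sigma+|\beta(x)|^2+|\alpha(y)|^2\le r^2 .$$

Thus $\Delta\le r/2$, and they are critical. Eq. (6) gives $\sigma\le8H$, and then $|x|,|y|\lesssim\sqrt H$. Also $x-y$ lies in a slab of thickness $8T/|w|\lesssim1$. By Eq. (8),

$$\operatorname{vol}N(s)\lesssim H^{(d-1)/2}. \tag{12}$$

*Third ranker.* Let $a(x)=(z(x),\alpha(x))\in\mathbb R^{d+1}$, with coordinates numbered from zero, and let $A$ be its linear part. Choose a positive definite $M$ with $K-K\subset MB\subset\sqrt d\,(K-K)$. Set

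$$G=(I+AM^2A^\top)^{1/2},\qquad F(x)=a(x)^\top G^{-1}a(x).$$

On $K\subset MB$ we have $|G^{-1}a|\le|a(0)|+1\le3T$ and $|a|\le2z+3T$. So $F\le3T(2z+3T)$ there. Define $F'$ in the same way from $L$ and $(-z,\beta)$, and take $s=z+(F'-F)/(12T^2)$. Pairs in $N(s)$ satisfy

$$\Delta+\frac{F'(x)+F(y)}{12T^2}\le\frac{F(x)+F'(y)}{12T^2}\le\frac{\Delta}{2T}+\frac32 .$$

Hence $\Delta\le3$, the pairs are critical, and $F'(x),F(y)\lesssim1$. Let $K_0$ and $L_0$ be the projections of $N(s)$ onto its two factors.

For $x\in K_0$ we have $|M^{-1}x|\le1$ and $|Ax|\lesssim1$. Therefore

$$\operatorname{vol}K_0\lesssim\det(M^{-2}+A^\top A)^{-1/2}=\det M/\det G .$$

For $y\in L_0$, the vector $a(y)-(0,y)=(z(y),-\beta(y))$ has norm $\lesssim1$. Since $G^{-1}\preceq I$, it follows that $(0,y)^\top G^{-1}(0,y)\lesssim1$. By Cramer's rule, the lower right $d\times d$ block of $G^{-1}$ has determinant $G_{00}/\det G$. Therefore

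$$(\operatorname{vol}L_0)^2\lesssim\det G/G_{00}.$$

Next, $|a|\le2H_K$ on $K$ gives $\|G\|\lesssim H_K$. Also $H_K\le2T+|Mw|$ gives $(G^2)_{00}=1+|Mw|^2\gtrsim H_K^2$. Thus $G_{00}\ge(G^2)_{00}/\|G\|\gtrsim H_K$. Combining these bounds,

$$H_K\operatorname{vol}K_0\,(\operatorname{vol}L_0)^2\lesssim\det M\lesssim\operatorname{vol}K .$$

Multiply by the same inequality with the classes exchanged. Lemma 3(iii) yields

$$H^2(\operatorname{vol}N(s))^3\lesssim\kappa^{-2}. \tag{13}$$

Use Eq. (12) if $H\le\kappa^{-4/(3d+1)}$, and Eq. (13) otherwise. Either way we have a quadratic ranker with $\operatorname{vol}N(s)\lesssim\kappa^{-2(d-1)/(3d+1)}$. Eq. (7) completes the proof. ∎

### C. Loss in Signal Amplitude

For a signal in noise, one can also ask how much extra amplitude a linear ranker needs to match the NP error. In this weaker sense, the interpretation in [1] holds even without symmetry.

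**Proposition 6:** Fix $d$ and $0<\delta<1$. For a signal in log-concave noise, $R_1(\mu/(1-\delta))\le R^*(\mu)$ whenever $R^*(\mu)$ is below a positive threshold depending only on $d$ and $\delta$.

**Proof:** Put $\mu'=\mu/(1-\delta)$, and assume $\rho(\mu')>0$, since otherwise $R_1(\mu')=0$. Let $\sqrt{q(x)q(x-\mu')}$ attain its maximum $m\|q\|_\infty$ at $x'$. Apply Lemma 2 to the signal $\mu'$. Where $z(x)\le z(y)$, the joint density is at most $e^{1/2}m^2\|q\|_\infty^2$. Eq. (2) with exponent $\delta/2$ then gives

$$R_1(\mu')\le2(2/\delta)^{2d}m^{2-\delta}.$$

In the integral defining $\rho(\mu)$, substitute $x=(1-\delta)x'+\delta y$. Log-concavity gives

$$\rho(\mu)\ge\delta^d(m\|q\|_\infty)^{1-\delta}\int q^\delta\ge\delta^dm^{1-\delta}.$$

So $R_1(\mu')\le C_{d,\delta}\,\rho(\mu)^{(2-\delta)/(1-\delta)}$. The exponent exceeds two, and Lemma 1 applies. ∎

## V. EXAMPLES

### A. Conical Noise

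The extremal examples occur when the tip of a cone just enters a flat face of the other class.

**Theorem 7:** The exponents $\theta_k$ are exactly those in Table I.

**Proof:** Theorems 4 and 5 show that each exponent is at least its entry. No exponent exceeds one, since $R_k\ge R^*$. For two centered isotropic Gaussians with variance ratio tending to infinity, $R_1=1/2$ while $R^*\to0$. This gives the zero entry. It remains to treat the three fractional entries for $d\ge2$.

Write points as $(u,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $Z(b,J)=\{|u|\le b,\ t\in J\}$. For $n\ge16$, define

$$\Gamma=\{|u|\le t\le4n\},\qquad\Gamma'=\Gamma-(4n-4)e_d,\qquad\Gamma''=Z(\sqrt n,[-2n,4])\subset\Gamma'.$$

Positives are uniform on $\Gamma$. Negatives are uniform on $\Gamma'$ in the first problem, which is a signal in noise, and on $\Gamma''$ in the second. In both problems the overlap is $\{|u|\le t\le4\}$. By Eq. (1), the NP errors have orders $n^{-2d}$ and $n^{-(3d+1)/2}$, respectively. In either problem,

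$$R(s)\ge c\,R^*\operatorname{vol}\{(x,y)\text{ in the product of the supports}:s(x)\le s(y)\}. \tag{14}$$

Constants in this proof depend only on $d$. Let $\xi$ be uniform on $Z(\frac14,[\frac34,\frac54])\subset\Gamma$.

*Linear rankers.* Let $v$ be independent of $\xi$ and uniform on $Z(n,[-1,1])$. Then $\xi\pm v\in\Gamma'$. For affine $s$, at least one of the inequalities $s(\xi)\le s(\xi\pm v)$ holds. Each pair $(\xi,\xi\pm v)$ has joint density at most $Cn^{-(d-1)}$. So in the first problem the volume in Eq. (14) is at least $cn^{d-1}$, and

$$R_1\ge cn^{-(d+1)}\ge c'(R^*)^{(d+1)/(2d)}.$$

*Quadratic rankers.* Put $\eta=1/(2n+2)$ and $b=n/(4\sqrt{2n+1})$, so that $\sqrt n/7\le b\le\sqrt n/4$. Consider two distributions in the plane.

- The positive one puts mass $1-\eta$ at $(0,0)$ and mass $\eta/2$ at each of $(\pm n/4,\,n+1)$.
- The negative one puts mass $\eta$ at $(0,-n)$ and mass $(1-\eta)/2$ at each of $(\pm b,1)$.

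Their moments agree through degree two. Indeed, the first coordinates have mean zero and second moment $\eta n^2/16$, and the mixed moments vanish. The second coordinates have mean $1/2$ and are reflections of each other about $1/2$.

Embed the plane by $\phi(t_1,t_2)=\xi+t_1v+t_2v'$, where $\xi,v,v'$ are independent. Here $v$ is uniform on $Z(1,[-n^{-1/2},n^{-1/2}])$, and $v'$ is uniform on $Z(\frac14n^{-1/2},[\frac34,\frac54])$.

The points $\phi(\pm n/4,n+1)$ satisfy $|u|\le(n+1)/2\le t\le4n$, so all positive atoms land in $\Gamma$. The images of the negative atoms satisfy $|u|\le\frac12+\frac14\sqrt n$ and $-\frac54n\le t\le\frac{11}4$, so they land in $\Gamma''$.

If $s$ is quadratic, then $s\circ\phi$ has the same mean under both distributions. Hence at least one of the nine pairs of images $(x,y)$ has $s(x)\le s(y)$. In each pair of atoms, either the first coordinates differ by $b$, or the second coordinates differ by at least $n$. Using the randomness of $v$ in the first case and of $v'$ in the second, $x-y$ has density at most $Cn^{-(d-1)/2}$. Since $\xi$ is independent of $x-y$ and has bounded density, the pair $(x,y)$ obeys a bound of the same order.

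The volume in Eq. (14) is therefore at least $cn^{(d-1)/2}$ in both problems. The first gives

$$R_2\ge cn^{-(3d+1)/2}\ge c'(R^*)^{(3d+1)/(4d)},$$

and the second gives $R_2\ge cn^{-(d+1)}\ge c'(R^*)^{(2d+2)/(3d+1)}$. Let $n\to\infty$. ∎

After rescaling, the first problem has one fixed noise density and signal amplitude $1-1/n$. We may multiply this density by a narrow Gaussian centered inside the cone and renormalize. All errors then change by factors bounded independently of $n$. The same exponents therefore occur with the conventional SNR $\mu^\top\operatorname{Cov}(Y)^{-1}\mu$ above any prescribed level.

### B. The Squared Loss

The hinge loss in Theorem 4 cannot be replaced by the loss used in MBA, whatever the degree.

**Proposition 8:** Let the noise be uniform on $[0,1]\times[-1,0]$, and let $\mu=(a,1-t)$ with $a\in(0,1)$ transcendental. As $t\downarrow0$, both $R^*$ and $R_1$ tend to zero. For every $k\ge1$, the error of the minimizer of $R_{\rm sq}$ over polynomials of degree at most $k$ tends to a positive limit.

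**Proof:** The ranker $x_2$ proves the first claim. Normalize the minimizer $s_{a,t}$ to have zero constant term. Its coefficients solve a positive definite linear system whose entries are polynomials in $(a,t)$ over $\mathbb Q$. They are thus rational functions over $\mathbb Q$ without real poles. Since $\mu\ne0$, the minimizer is nonconstant, so ties have probability zero and its error is continuous at $t=0$. It suffices to show $R(s_{a,0})>0$.

Suppose this error is zero. By continuity, $s_{a,0}$ is constant on the edge $[a,1]\times\{0\}$ shared by the two squares, and hence on the whole horizontal axis. Since $a$ is transcendental, $s_{a',0}$ is then constant on this axis for every real $a'$.

As $a'\to\infty$, the ranker $x_1/a'$ has squared risk tending to zero, and so does $s_{a',0}$. With $\mu'=(a',1)$, the polynomial

$$(x,y)\mapsto1-s_{a',0}(x+\mu')+s_{a',0}(y)$$

therefore tends to zero in $L^2$ on a fixed four-dimensional cube. Its degree is bounded, so it tends to zero uniformly. But it equals one at $x=(0,-1)$, $y=(0,0)$, a contradiction. ∎

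## VI. CONCLUSION

For log-concave classes in any dimension $d\ge2$, three is the smallest polynomial degree that always retains the AUC error exponent of the NP detector. A linear ranker retains it for a signal in symmetric noise, and Table I gives the exact worst-case losses otherwise. Minimizing the pairwise hinge loss on cubic features attains the optimal exponent, while minimizing the pairwise squared loss does not at any degree. These are population results in fixed dimension. The factor in Eq. (9) grows quickly with $d$, and we have not determined its optimal form.
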